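# Exact Pointwise Variation of Halpern Iterations for Systems of Monotone Inclusions in $L^2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much Halpern's iteration can oscillate at individual points when its mapping has a fixed point and is nonexpansive in both $L^2$ and $L^\infty$, as forward–backward mappings of capillarity systems are. For a class of step sizes containing $n^{-a}$, $0<a\le1$, the $\psi$-variation of the iterates is finite almost everywhere for all such mappings and all anchors if and only if $\int_0^1\psi(t)t^{-3}dt<\infty$. For finite $p$ and $r$, the $r$-variation inequality of Lépingle and Bourgain holds on $L^p$ if and only if $2<p\le r$. On $L^2$ only its weak form survives. If nonexpansiveness in $L^\infty$ is replaced by order preservation, every gauge $\psi$ fails, in contrast with the linear theory. The basic upper bound also covers viscosity iterations of gradient type whose viscosity step contracts both norms.

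**Keywords:** monotone inclusions; Halpern iteration; pointwise variation; nonlinear ergodic theorem; capillarity system

**MSC:** 47H05; 47H09; 47H25

## 1. Introduction and Preliminaries

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space and let $H=L^2(\Omega,\mu)$ be real, with norm $\|\cdot\|$. We write $\|\cdot\|_s$ for the $L^s$ norm, $P_D$ for the metric projection onto a closed convex set $D$, and $\operatorname{Fix}(T)$ for the fixed point set of $T$.

A mapping $T:H\to H$ is *nonexpansive in $L^s$* if $\|Tx-Ty\|_s\le\|x-y\|_s$ for all $x,y\in H$. It is *order preserving* if $x\le y$ implies $Tx\le Ty$. We call it a *complete contraction* if it is order preserving and nonexpansive in every $L^s$, $1\le s\le\infty$.

Consider the system of monotone inclusions
$$0\in A_ix+B_ix,\qquad i\in\mathbb N,\tag{1}$$
where $A_i$ is maximal monotone and $B_i:H\to H$ is $\theta_i$-inversely strongly monotone. Its forward–backward mapping is
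$$T=\sum_i a_i(I+s_iA_i)^{-1}(I-s_iB_i),\qquad a_i>0,\quad\sum_ia_i=1,\quad 0<s_i\le2\theta_i.\tag{2}$$

In 2021, Wei, Shen and Agarwal [1] combined such mappings with a contraction $f$, a strongly positive operator $F$ and multi-choice sets. They studied convergence in norm and applied their schemes to capillarity systems in $L^2(\Omega)$. We consider a stationary, error-free form of their outer step, with $f$ evaluated at $Tx_n$ as in Yamada's method [2]:
$$x_{n+1}=\lambda_{n+1}\eta f(Tx_n)+(I-\lambda_{n+1}F)Tx_n.\tag{3}$$
Its basic case is Halpern's iteration [3] with anchor $u$:
$$x_1=u,\qquad x_{n+1}=\lambda_{n+1}u+(1-\lambda_{n+1})Tx_n.\tag{4}$$

In these applications the iterates are functions. Norm convergence does not say how often a computed value $x_n(\omega)$ changes by a given amount. The following quantities measure this.

**Definition 1.** For a nondecreasing $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$, put
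$$\operatorname{Var}_\psi(\omega)=\sup_{n_0<\dots<n_J}\ \sum_{j=1}^J\psi\big(|x_{n_j}(\omega)-x_{n_{j-1}}(\omega)|\big).$$
We call $\psi$ a *gauge* if $\psi(t)>0$ for $t>0$. The *$r$-variation* is $V_r=(\operatorname{Var}_\psi)^{1/r}$ with $\psi(t)=t^r$. The *truncated variation* is $\operatorname{TV}_\delta=\operatorname{Var}_\psi$ with $\psi(t)=(t-\delta)_+$.

For linear $T$ and $\lambda_n=1/n$, the iterates (4) are the ergodic averages of $u$. Building on Lépingle's martingale inequality [4], Bourgain [5] proved in 1989 that $\|V_r\|_2\le C_r\|u\|_2$ for $r>2$ when $T$ comes from a measure preserving transformation. In 1998, Jones, Kaufman, Rosenblatt and Wierdl [6] extended this to $L^p$, $1<p<\infty$. In 2012, Le Merdy and Xu [7] covered all positive linear contractions of $L^p$.

For nonlinear $T$, Krengel [8] showed that Cesàro averages can diverge pointwise. Wittmann [9] and Lin and Wittmann [10] obtained pointwise convergence of $S_n/n$, where $S_1=u$ and $S_{n+1}=u+TS_n$, for classes of order preserving mappings of $L^1$. For positively homogeneous $T$ this is (4) with $\lambda_n=1/n$. The quantitative results of Kohlenbach [11] and Körnlein [12] concern the norm. I know of no published pointwise variation theory for the nonlinear iteration.

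This paper supplies one, and it differs from the linear theory. Let the step sizes satisfy assumption (c) of Section 2, and let $T$ have a fixed point.

- If $T$ is nonexpansive in $L^2$ and $L^\infty$, then (4) satisfies $\int\operatorname{TV}_\delta\,d\mu\le\delta^{-1}\operatorname{dist}(u,\operatorname{Fix}(T))^2$ (Theorem 1).
- In this class, an integral test characterizes the gauges for which $\operatorname{Var}_\psi$ is always finite a.e. For order preserving nonexpansive mappings of $L^2$ there is no such gauge (Theorem 2).
- In the first class, for finite $p$ and $r$, the $L^p$ bound for $V_r$ holds exactly when $2<p\le r$. In particular, Bourgain's $L^2$ inequality fails for every finite $r$ (Theorem 3).

The upper bound uses a pointwise version of the multi-choice idea of [1]: among all paths uniformly close to the iterates, we choose the one of least energy. Such paths are known as taut strings [13]. The lower bounds rest on Lemma 6, which reuses the same energy to create oscillations at arbitrarily many scales. Splitting a mass into pieces that act one at a time also occurs, for another purpose, in Komisarski [14]. Lemma 4 adapts Neveu's device [15] for approximating martingales by ergodic averages.

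We shall use four lemmas.

**Lemma 1** ([16]; see also [1], Lemmas 2–4). *A finite or countable convex combination, with positive weights, of nonexpansive mappings of $H$ having a common fixed point is nonexpansive. Its fixed points are their common fixed points. In particular, if (1) is solvable, then (2) is nonexpansive and $\operatorname{Fix}(T)$ is the solution set of (1).*

**Lemma 2** ([17]). *Let $T:H\to H$ be nonexpansive with a fixed point, and let $1\ge\lambda_n\downarrow0$ with $\sum\lambda_n=\infty$. Then (4) converges in norm to $P_{\operatorname{Fix}(T)}u$.*

**Lemma 3.** *Let $G=\nabla g$ be $\gamma$-strongly monotone and $(1/t)$-Lipschitz, where $0<\gamma t<1$, and let $Gu=0$. Then $I-tG$ is $(1-\gamma t)$-Lipschitz, and*
$$2(g(x)-g(u))-t\|Gx\|^2\ge\frac{\gamma}{1-\gamma t}\|x-tGx-u\|^2 .$$

**Proof.** We use the standard characterizations of convex functions with Lipschitz gradient ([18], Theorem 18.15). The function $\frac12\|\cdot\|^2-tg$ is convex, and so is $\frac{1-\gamma t}2\|\cdot\|^2$ minus this function. This gives the first claim.

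The function $h=g-\frac\gamma2\|\cdot-u\|^2$ is convex, is minimal at $u$, and has a $(1/t-\gamma)$-Lipschitz gradient. Hence
$$2(h(x)-h(u))\ge\frac t{1-\gamma t}\|Gx-\gamma(x-u)\|^2.$$
Expanding gives the second claim. □

All our counterexamples have the form
$$T=a_0I+\sum_{i\ge1}a_iP_{D_i},\qquad a_i>0,\quad\sum_{i\ge0}a_i=1,\tag{5}$$
with closed convex sets $D_i\ni0$. This is (2) with $A_i=0$, $B_i=I-P_{D_i}$, $s_i=1$ and $D_0=H$.

**Lemma 4.** *Let $D_1,D_2,\dots$ be a finite or infinite list of closed convex sets containing $0$, and put $C_l=D_1\cap\dots\cap D_l$. Let $u\in H$ and $\varepsilon_l>0$, and let $\{\lambda_n\}$ be as in Lemma 2. There are weights in (5) and indices $n_1<n_2<\cdots$ such that (4) satisfies $\|x_{n_l}-P_{C_l}u\|\le\varepsilon_l$ for all $l$.*

**Proof.** We choose $a_i\le2^{-i-1}$ recursively. Given $a_1,\dots,a_l$, put $T^{(l)}=I+\sum_{i=1}^la_i(P_{D_i}-I)$. By Lemmas 1 and 2, its Halpern iterates satisfy $\|x^{(l)}_{n_l}-P_{C_l}u\|\le\varepsilon_l/2$ for some $n_l>n_{l-1}$.

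All iterates of $T$ and $T^{(l)}$ have norm at most $\|u\|$. Induction on $n$ therefore gives
$$\|x_n-x_n^{(l)}\|\le2n\|u\|\sum_{i>l}a_i .$$
It suffices to require $a_i\le2^{-i}\varepsilon_l/(4n_l(1+\|u\|))$ for all $i>l$. Each weight is subject to finitely many such requirements. □

## 2. Pointwise Variation Theorems

Put $G=F-\eta f$, so that (3) reads $x_{n+1}=(I-\lambda_{n+1}G)Tx_n$. We use the following assumptions.

- **(a)** $T$ is nonexpansive in $L^2$ and in $L^\infty$, and $q\in\operatorname{Fix}(T)$.
- **(b)** $G=\nabla g$ is $\gamma$-strongly monotone and $(1/\lambda_1)$-Lipschitz, with zero $u$. The mapping $I-\lambda_1G$ is $(1-\gamma\lambda_1)$-Lipschitz for $\|\cdot\|_\infty$.
- **(c)** $\{\lambda_n\}$ decreases strictly to $0$, and
$$\lambda_n-\lambda_{n+1}\le\int_{\lambda_{n+2}}^{\lambda_{n+1}}\frac{dt}{(1-\gamma t)^2},\qquad n\ge1.$$
- **(d)** Either $\gamma\lambda_1<1$ and $x_1\in H$ is arbitrary, or we are in the *Halpern case* (4), where $Gx=x-u$, $\gamma=\lambda_1=1$ and $x_1=u$.

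Assumption (b) is automatic in the Halpern case.

Assumption (c) holds for $\gamma\lambda_n=(n+n_0)^{-a}$ with $0<a\le1$ and $n_0\ge0$. Indeed, $t\mapsto t(1-t^{1/a})^{-a}$ sends $\gamma\lambda_{n+1}$ to $\gamma\lambda_n$, and its derivative is $(1-t^{1/a})^{-a-1}\le(1-t)^{-2}$.

Summing (c) gives $1/\lambda_{n+1}\le1/\lambda_n+\gamma$. Thus $\sum\lambda_n=\infty$, and Lemmas 2 and 4 apply in the Halpern case.

**Theorem 1.** *Under (a)–(d), there is $C<\infty$ such that the iterates (3) satisfy*
$$\int_\Omega\operatorname{TV}_\delta\,d\mu\le\frac C\delta\qquad\text{for all }\delta>0.\tag{6}$$
*In the Halpern case one can take $C=\|u-q\|^2$.*

**Proof.** Fix $\delta>0$ and $N\ge2$. The argument has four steps.

*Step 1. Choice of a path.*

Let $\mathcal K$ be the set of $y\in W^{1,2}(0,\lambda_1;H)$ such that $y(0)=q$ and
$$\|y(\lambda_n)-x_n\|_\infty\le\delta/2,\qquad1\le n\le N.$$
This set is nonempty, closed and convex. Let $y$ minimize $\mathcal E(y)=\int_0^{\lambda_1}\|\dot y\|^2dt$ over it. Then
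$$\int_0^{\lambda_1}\langle\dot y,\dot w-\dot y\rangle\,dt\ge0,\qquad w\in\mathcal K.\tag{7}$$

*Step 2. One iteration moves the path into a narrower tube.*

By (c), there is an increasing Lipschitz bijection $\vartheta:[0,\lambda_2]\to[0,\lambda_1]$ with
$$\vartheta(\lambda_{n+1})=\lambda_n,\qquad(1-\gamma t)^2\vartheta'(t)\le1.$$
To obtain it, take $\vartheta'$ to be a suitable constant multiple of $(1-\gamma t)^{-2}$ between consecutive nodes. On $[0,\lambda_2]$ put
$$Y(t)=Ty(\vartheta(t)),\qquad Z(t)=GY(t),\qquad\tilde y(t)=Y(t)-tZ(t).$$
Extend $\tilde y$ affinely to $[\lambda_2,\lambda_1]$ by setting
$$\tilde y(\lambda_1)=x_1+c(\tilde y(\lambda_2)-x_2),\qquad c=\frac{1-\gamma\lambda_1}{1-\gamma\lambda_2}.$$

For $t\le\lambda_1$, the mapping $I-tG$ is a convex combination of $I$ and $I-\lambda_1G$. It is therefore $(1-\gamma t)$-Lipschitz for $\|\cdot\|_\infty$. Together with (a), this gives $\tilde y(0)=q$ and
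$$\|\tilde y(\lambda_n)-x_n\|_\infty\le(1-\gamma\lambda_n)\delta/2,\qquad1\le n\le N.\tag{8}$$

*Step 3. The energy increases by a bounded amount.*

The paths $Y$ and $Z$ are absolutely continuous. For almost every $t<\lambda_2$,
$$\|\dot{\tilde y}\|^2=\|\dot Y-t\dot Z\|^2+\frac d{dt}\big(t\|Z\|^2-2g(Y)\big).$$
Applying Lemma 3 and (a) to difference quotients gives
$$\|\dot Y-t\dot Z\|^2\le(1-\gamma t)^2\vartheta'(t)^2\|\dot y(\vartheta(t))\|^2\le\vartheta'(t)\|\dot y(\vartheta(t))\|^2.$$
Write $\tilde y(\lambda_2)=u+(1-\gamma\lambda_2)v$. Integrating, and using Lemma 3 at $x=Y(\lambda_2)$, we get
$$\int_0^{\lambda_2}\|\dot{\tilde y}\|^2dt\le\mathcal E(y)+2(g(q)-g(u))-\gamma(1-\gamma\lambda_2)\|v\|^2.$$

Put $\Delta=\lambda_1-\lambda_2$ and $d=x_1-u-c(x_2-u)$. The affine piece has energy $\|d-\gamma\Delta v\|^2/\Delta$. Hence
$$\mathcal E(\tilde y)-\mathcal E(y)\le2(g(q)-g(u))+\frac{\|d\|^2}\Delta-2\gamma\langle d,v\rangle-\gamma(1-\gamma\lambda_1)\|v\|^2.$$
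If $\gamma\lambda_1<1$, the right side has a finite supremum over $v\in H$, which we call $\gamma C$. In the Halpern case $d=0$, and the right side equals $C=\|u-q\|^2$. In both cases $C$ is independent of $\delta$ and $N$.

*Step 4. The spare room in (8) controls the length.*

Let $\varphi\in L^2((0,\lambda_1)\times\Omega)$ with $|\varphi|\le1$. By (8), the path $w(t)=\tilde y(t)-\frac{\gamma\delta}2\int_0^t\varphi$ belongs to $\mathcal K$. Thus (7) gives
$$\frac{\gamma\delta}2\iint\varphi\,\dot y\,d\mu\,dt\le\int\langle\dot y,\dot{\tilde y}-\dot y\rangle\,dt\le\frac{\mathcal E(\tilde y)-\mathcal E(y)}2\le\frac{\gamma C}2.$$
Taking the supremum over $\varphi$ yields $\iint|\dot y|\,d\mu\,dt\le C/\delta$.

Finally, $(|x_n-x_l|-\delta)_+\le|y(\lambda_n)-y(\lambda_l)|$ a.e. for $n,l\le N$. So the truncated variation of $x_1,\dots,x_N$ is at most $\int|\dot y|\,dt$ a.e. Letting $N\to\infty$ proves (6). □

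The next construction shows what can and cannot be deduced from (6). Its time runs opposite to the iteration.

**Definition 2.** Let $S$ be a finite set of points with masses $m(a)>0$, and let $o$ be an additional point, the *ground*. Let $z:[0,\tau]\to L^2(S,m)$ be continuous with $z_0=0$. Put $u=z_\tau$ and $z_t(o)=0$. We say that $a$ *dominates* $b$ at time $t$ if
$$z_t(a)-z_s(a)\ge z_t(b)-z_s(b)\qquad\text{for all }s\le t.$$
We call $z$ an *$\ell$-motion* if the following two conditions hold.

- **(M1)** The interval $[0,\tau]$ is divided into *strokes* of length $\ell$. During a stroke, the points of a set $X\subset S$ all have velocity $+1$, or all have velocity $-1$, and the other points rest. Each $z_t(a)$ lies between $0$ and $u(a)$.
- **(M2)** For each $t$ there is a *flow* $\pi_t:(S\cup\{o\})^2\to[0,\infty)$ such that $\pi_t(a,b)>0$ only if $a$ dominates $b$ at time $t$, and
$$\sum_b\big(\pi_t(a,b)-\pi_t(b,a)\big)=m(a)(u(a)-z_t(a)),\qquad a\in S.\tag{9}$$

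Replacing $z$ by $-z$ and transposing the flows gives the *mirror* motion. A single point moving monotonically is a motion, since it can exchange its flow with the ground.

The *work* of a stroke $J$ is $W_J=\int_J\langle u-z_t,\dot z_t\rangle dt$. The works add up to the *energy* $E=\frac12\|u\|^2$.

In an upward stroke, the integrand is $\Phi(t)=\sum_{a\in X}m(a)(u(a)-z_t(a))$, the net flow out of $X$. It is nonnegative, because in the interior of the stroke no resting point dominates a moving one. It is also affine and nonincreasing. Hence
$$\Phi\ge W_J/\ell\ge0\quad\text{on the first half of }J.\tag{10}$$

The *depth* of an upward stroke starting at $t_0$ is
$$\max\{z_s(a)-z_{t_0}(a):a\in X,\ s\le t_0\}.$$
Downward strokes are treated by mirroring. By (M1), every depth is at most $\|u\|_\infty$.

A point makes an *excursion of height $\alpha$* if it moves a distance $\alpha$ and then returns, with the start, the turn and the end at endpoints of strokes.

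**Lemma 5.** *Let $z$ be a motion, let $\varepsilon>0$, and let $\{\lambda_n\}$ be as in Lemma 2. There is a complete contraction (5) of $L^2(S,m)$ whose iterates (4) pass uniformly within $\varepsilon$ of the values of $z$ at all endpoints of strokes, in reverse order.*

**Proof.** Put $d_t(a,b)=\max_{s\le t}(z_s(a)-z_s(b))\ge0$. With the convention $x(o)=0$, let
$$K_t=\{x:\ x(a)-x(b)\le d_t(a,b)\ \text{for all }a,b\in S\cup\{o\}\}.$$
These sets increase with $t$, and $K_t$ contains $0$ and $z_t$. Domination means that $z_t(a)-z_t(b)=d_t(a,b)$. So for $x\in K_t$, (9) gives
$$\langle u-z_t,x-z_t\rangle=\sum_{a,b}\pi_t(a,b)\big(x(a)-x(b)-d_t(a,b)\big)\le0.\tag{11}$$
Thus $z_t=P_{K_t}u$.

The projection onto one of the half-spaces defining $K_t$ is continuous and piecewise affine. Its linear parts are the identity and either the weighted averaging of two coordinates or the annihilation of one coordinate. These are positive contractions of every $L^s$, so the projection is a complete contraction.

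List the half-spaces for the endpoints $t$ in decreasing order of $t$, and apply Lemma 4. □

**Lemma 6.** *Consider a $2\delta$-motion and a set $\mathcal S$ of its strokes, with total work $W$ and depths at most $L\in\{\delta,2\delta,\dots\}$. For every $N\ge1$ and $\varepsilon>0$ there is a $\delta$-motion consisting of the following points.*

1. *Copies of each old point. They share its mass equally and follow its path with pauses.*
2. *Oscillators of total mass $W/(2N\delta^2)$. Each moves from $0$ to $\pm L$ and then makes $N$ excursions of height $\delta$. The return strokes of these excursions have depth $\delta$ and total work $W/4$.*
3. *Auxiliary points of total mass at most $\varepsilon$. Each moves monotonically from $0$ to $\pm(\|u\|_\infty+\delta)$.*

**Proof.** Discard from $\mathcal S$ the strokes of zero work. Put $U=\|u\|_\infty$, which is a multiple of $2\delta$. Let $n$ be a large multiple of $N$, and take $n$ copies of $S$ with masses divided by $n$.

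*Step 1. The paths.*

Replace each old stroke $J$ by a block of new strokes. If $J\notin\mathcal S$, the copies perform $J$ one after another.

Let $J\in\mathcal S$ be upward, with moving set $X$; the downward case is its mirror image. Create $n/N$ oscillators and one auxiliary point $h$, each of mass
$$\bar m=\frac{W_J}{2n\delta^2}.$$
They move only in this block. First $h$ rises by $U$, and then the oscillators descend by $L$. Next, for $j=1,\dots,n$, let $w$ be oscillator number $\lceil j/N\rceil$ and perform three strokes:

- (i) copy $j$ performs the first half of $J$ while $w$ rises by $\delta$;
- (ii) $w$ alone descends by $\delta$;
- (iii) copy $j$ performs the second half of $J$.

Finally $h$ rises by $\delta$.

Condition (M1) holds. Each stroke (ii) has depth $\delta$ and work $\bar m\delta^2/2$. Summing over the blocks gives the masses and works in item 2. The auxiliary points have total mass $W/(2n\delta^2)$, which is at most $\varepsilon$ for large $n$.

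*Step 2. The flows.*

Give each copy the old flow at its own time, divided by $n$. Pauses do not affect domination within a copy or with the ground. Let each auxiliary point, and each oscillator that has not completed its first move, exchange with the ground the flow required by (9). This is allowed because its path so far is monotone. An oscillator at its final position needs no flow.

It remains to treat $w$ during (i) and (ii). There $z_t(w)=-L+\beta$ with $0\le\beta\le\delta$, and $w$ must receive the amount
$$\bar m\beta\le\frac{W_J}{2n\delta}.$$
By (10), at least this much flows in copy $j$ along pairs $(a,b)$ with $a\in X$ and $b\notin X$, where $b$ may be the ground. Remove a total of $\bar m\beta$ from these pairs. Whatever is removed from $(a,b)$ is added to both $(a,w)$ and $(h,b)$. Reduce the flow on $(h,o)$, which equals $\bar m\delta$, by $\bar m\beta$. Now (9) holds at every point.

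*Step 3. The new pairs are allowed.*

We first show that $h$ dominates $b$. If $s$ precedes the block, then $z_t(h)-z_s(h)=U\ge z_t(b)-z_s(b)$. Within the block, $b$ rests and $h$ does not descend.

We next show that $a$ dominates $w$. Let $\beta'\ge\beta$ be the rise of $a$ since the block began. If $s$ precedes the block, the depth bound gives
$$z_t(a)-z_s(a)\ge\beta'-L\ge\beta-L=z_t(w)-z_s(w).$$
If $s$ lies in the block before the turn of copy $j$, then $z_s(w)\ge-L$, so
$$z_t(a)-z_s(a)=\beta'\ge\beta\ge z_t(w)-z_s(w).$$
During (i) and (ii), the difference $z(a)-z(w)$ is nondecreasing. This proves (M2). □

Lemma 6 keeps all existing excursions and never decreases the total work. We can therefore apply it repeatedly.

**Lemma 7.**

1. *For every $N$ there is a motion with $\|u\|^2\le32$ and a set $Q\subset S$ such that each $a\in Q$ makes $N$ excursions of some height $\alpha(a)$, and $\sum_{a\in Q}m(a)\alpha(a)^2\ge1$.*
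2. *Let $\psi$ be a gauge with $\sum_k4^k\psi(2^{-k})=\infty$, and let $\varepsilon>0$. There is a motion with $m(S)\le1/3$ and $\|u\|_\infty\le\varepsilon$, and a set $Q$ with $m(Q)\ge1/10$, such that each $a\in Q$ makes $N(a)$ excursions of height $\alpha(a)$ with $N(a)\psi(\alpha(a)/2)\ge1$.*

**Proof.** (1) Start with one point of mass $1$ moving from $0$ to $4$, so that $E=8$. Given a $2\delta$-motion of energy $E\ge8$, perform the following round.

First apply Lemma 6 to all strokes, with $L=\|u\|_\infty$. Take the number of excursions so large, and the auxiliary mass so small, that the energy increases by at most $E/(8N)$. This creates return strokes of depth $\delta$ and total work $E/4$.

Then apply Lemma 6 to these return strokes, with $\delta/2$ in place of $\delta$, with $L=\delta$, and with $N$ excursions. The new oscillators have total mass $M$, where
$$M(\delta/2)^2=\frac E{8N}\ge\frac1N.$$
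They add the energy $M\delta^2/2=E/(4N)$. We arrange that the auxiliary points add at most $E/(8N)$.

A round thus multiplies the energy by a factor between $1$ and $1+1/(2N)$. After $N$ rounds the energy is at most $8\sqrt e<16$. Let $Q$ consist of the oscillators from the second half of each round, or their later copies.

(2) Replacing $\psi(t)$ by $\min\{\psi(t),t^2\}$ preserves the divergence, so assume $\psi(t)\le t^2$. Put $\delta_k=2^{-k}$ and choose $k_0\ge1$ with $2\delta_{k_0}\le\varepsilon$. Start with one point of mass $1/10$ moving from $0$ to $\delta_{k_0}$, and call its energy $E_0$.

For $k=k_0+1,k_0+2,\dots$, apply Lemma 6 to all strokes with
$$\delta=\delta_k,\qquad L=\|u\|_\infty,\qquad N_k=\lceil1/\psi(\delta_k/2)\rceil,$$
and auxiliary mass at most $2^{-k}/100$. Throughout, $\|u\|_\infty\le2\delta_{k_0}\le1$. While the total mass is at most $1$, we have $E_0\le E\le1/2$. The mass $M_k=E/(2N_k\delta_k^2)$ of the new oscillators then satisfies
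$$\tfrac14E_0\,4^k\psi(2^{-k-1})\le M_k\le E/8\le1/16.$$
The lower bounds have an infinite sum. Stop when $\sum M_k$ first reaches $1/10$, and let $Q$ consist of all oscillators, or their later copies. The total mass is at most $\frac1{10}+\frac1{10}+\frac1{16}+\frac1{100}<\frac13$. □

**Theorem 2.** *Let $\psi$ be a gauge.*

1. *If $\int_0^1\psi(t)t^{-3}dt<\infty$, then under (a)–(d) the iterates (3) satisfy $\operatorname{Var}_\psi<\infty$ a.e.*

*Now fix step sizes satisfying (c) with $\gamma=\lambda_1=1$.*

2. *If the integral diverges, there are a probability space, a complete contraction (5) and an anchor with $\|u\|_\infty\le1$ such that the iterates (4) satisfy $\operatorname{Var}_\psi=\infty$ a.e.*
3. *For every gauge $\psi$, there are a probability space, an order preserving nonexpansive mapping (5) of $L^2$ and an anchor $u\in L^2$ such that the iterates (4) satisfy $\operatorname{Var}_\psi=\infty$ a.e.*

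**Proof.** Since $\psi$ is monotone, the integral converges exactly when $\sum_k4^k\psi(2^{-k})$ does. There are five steps.

*Step 1. Proof of (1).*

Along any increasing sequence of indices, at most $2^{k+2}\operatorname{TV}_{2^{-k-2}}$ increments have size in $(2^{-k-1},2^{-k}]$. Increments of size at most $1$ therefore contribute at most
$$\sum_{k\ge0}\psi(2^{-k})\,2^{k+2}\operatorname{TV}_{2^{-k-2}}.$$
By (6), this function has integral at most $16C\sum_k4^k\psi(2^{-k})<\infty$. There are at most $2\operatorname{TV}_{1/2}$ larger increments, each of size at most $\operatorname{TV}_{1/2}+1/2$. Their contribution is also finite a.e.

*Step 2. A product of motions.*

Suppose that motions $z^j$ on $S_j$, with final values $u^j$, are given for $j\ge1$. Let $\Omega_j$ consist of $S_j$, a copy of $S_j$ carrying the mirror motion, and their common ground. Give the ground a positive mass, and call the resulting measure $m_j$.

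The two net flows at the ground cancel, so (9) holds on all of $\Omega_j$. Hence (11) holds on $L^2(m_j)$ without the condition $x(o)=0$. Also, $u^j$ is orthogonal to the constants.

Let $\rho_j>0$ be a function on $\Omega_j$ such that $\nu_j=\rho_j^2m_j$ is a probability measure. Put
$$(\Omega,\mu)=\prod_j(\Omega_j,\nu_j),\qquad R_j(\omega)=\prod_{i\le j}\rho_i(\omega_i),\qquad u=\sum_j\frac{u^j(\omega_j)}{R_j(\omega)},$$
with $R_0=1$. We shall ensure that
$$\|u^j\|_{L^2(m_j)}^2\prod_{i<j}m_i(\Omega_i)\le4^{-j}.\tag{12}$$
The left side is the squared norm of the $j$-th term, so the series converges in $L^2(\mu)$.

For an endpoint $t$ of a stroke of $z^j$, and distinct $a,b\in\Omega_j$, consider the set of $x\in L^2(\mu)$ with
$$(R_jx)|_{\omega_j=a}-(R_jx)|_{\omega_j=b}\le d^j_t(a,b)\quad\text{a.e.}\tag{13}$$
With the other coordinates fixed, $x\mapsto R_jx$ is a positive multiple of an order isometry from $L^2(\nu_j)$ onto $L^2(m_j)$. So the projection onto (13) acts on each fibre as in Lemma 5. It is order preserving, and it is a complete contraction if all $\rho_i\equiv1$.

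*Step 3. The iterates reproduce every motion.*

List the sets (13) by increasing $j$, and for each $j$ by decreasing $t$. Let $D_{j,t}$ be their intersection over $a,b$. Then $D_{i,0}$ is the subspace on which $\rho_i(\omega_i)x$ does not depend on $\omega_i$. The intersection of the list up to $(j,t)$ is
$$C_{j,t}=D_{j,t}\cap\bigcap_{i<j}D_{i,0}.$$
We claim that
$$P_{C_{j,t}}u=\frac{z^j_t(\omega_j)}{R_j}+\sum_{i>j}\frac{u^i(\omega_i)}{R_i}.\tag{14}$$

Call the right side $v$. The function $R_jv-z^j_t(\omega_j)$ depends only on the coordinates after $j$, so $v\in C_{j,t}$. Moreover,
$$u-v=\sum_{i<j}\frac{u^i}{R_i}+\frac{u^j-z^j_t}{R_j}.$$
The $i$-th term of the sum is orthogonal to $D_{i,0}$. By (11) on each fibre, the last term has nonpositive inner product with $x-v$ for every $x\in D_{j,t}$. This proves (14).

Let $\ell_j$ be the stroke length of $z^j$, and apply Lemma 4. By Chebyshev's inequality, its tolerances can be chosen so that, outside a set of measure $2^{-j}$, each of the finitely many functions (14) of stage $j$ is approximated within $\ell_j/(4\max R_j)$. By the Borel–Cantelli lemma, almost every $\omega$ avoids these exceptional sets for all large $j$.

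For such $j$, suppose that $\omega_j$ makes $N$ excursions of height $\alpha$. Since $\alpha\ge\ell_j$, the iterates of stage $j$ contribute at least
$$N\,\psi\Big(\frac{\alpha}{2R_j(\omega)}\Big)\tag{15}$$
to $\operatorname{Var}_\psi(\omega)$. Contributions from different stages add.

It now suffices to find sets $Q_j\subset\Omega_j$ with $\inf_j\nu_j(Q_j)>0$ on which (15) is at least $1$. By independence, almost every $\omega$ will then have $\omega_j\in Q_j$ infinitely often.

*Step 4. Proof of (2).*

Take $z^j$ and $Q_j$ from Lemma 7(2) with $\varepsilon=2^{-j}$. Give the ground the mass that makes $m_j(\Omega_j)=1$, and take $\rho_j\equiv1$. Then (12) holds, $\|u\|_\infty\le1$ and $\nu_j(Q_j)\ge1/10$. On $Q_j$, the quantity (15) is at least $1$.

*Step 5. Proof of (3).*

Suppose that the stages before $j$ have been chosen. Put
$$c=\frac{4^{-j}}{64\prod_{i<j}m_i(\Omega_i)},$$
and choose $N$ with $N\psi\big(\sqrt c/(2\max R_{j-1})\big)\ge1$.

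Take $z^j$ and $Q_j$ from Lemma 7(1), multiply all masses and flows by $c$, and give the ground mass $1$. Then (12) holds, and
$$\sigma^2:=\sum_{a\in Q_j}m_j(a)\alpha(a)^2\ge c.$$
Set $\rho_j=\alpha/(\sqrt2\sigma)$ on $Q_j$, so that $\nu_j(Q_j)=1/2$. Define $\rho_j>0$ elsewhere so that $\nu_j(\Omega_j)=1$. On $Q_j$ we have $\alpha/\rho_j\ge\sqrt c$, so (15) is at least $1$. □

**Theorem 3.** *Fix step sizes satisfying (c) with $\gamma=\lambda_1=1$, and let $1\le p,r<\infty$. Consider (4) for all $\sigma$-finite measure spaces, all $T,q$ satisfying (a), and all $u\in H$.*

1. *There is a constant $K$ such that $\|V_r\|_p\le K\|u-q\|_p$ always holds if and only if $2<p\le r$. In that case one can take $K^p=4^{p-1}/(p-2)$.*
2. *There is a constant $K$ such that $\sup_{\alpha>0}\alpha^p\mu\{V_r>\alpha\}\le K\|u-q\|_p^p$ always holds if and only if $2\le p\le r$ and $r>2$.*

*All failures occur already for complete contractions of the form (5), with $q=0$.*

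**Proof.** For $p>1$ and $t\ge0$ we have
$$t^p=p(p-1)\int_0^\infty(t-\delta)_+\,\delta^{p-2}\,d\delta.\tag{16}$$

*Step 1. The strong inequality for $2<p\le r$.*

Given $\delta$, replace $u$ by $u'=q+\operatorname{sgn}(u-q)(|u-q|-\delta/4)_+$. By induction, the corresponding iterates satisfy $\|x_n-x'_n\|_\infty\le\delta/4$. Hence $\operatorname{TV}_\delta(x)\le\operatorname{TV}_{\delta/2}(x')$, and Theorem 1 gives
$$\int\operatorname{TV}_\delta\,d\mu\le\frac2\delta\int(|u-q|-\delta/4)_+^2\,d\mu.$$
Since $V_r\le V_p$, identity (16) and Tonelli's theorem yield
$$\int V_r^p\,d\mu\le2p(p-1)\int\!\!\int_0^\infty\delta^{p-3}(|u-q|-\delta/4)_+^2\,d\delta\,d\mu=\frac{4^{p-1}}{p-2}\|u-q\|_p^p.$$
The weak inequality in this range follows.

*Step 2. The weak inequality for $p=2<r$.*

By Theorem 1, the set $\{\operatorname{TV}_\alpha>\alpha\}$ has measure at most $\|u-q\|^2/\alpha^2$. Outside it every increment is at most $2\alpha$, so (16) gives
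$$V_r^r\le r(r-1)\int_0^{2\alpha}\operatorname{TV}_\delta\,\delta^{r-2}d\delta.$$
Theorem 1 and Chebyshev's inequality now give
$$\mu\{V_r>\alpha\}\le\Big(1+\frac{2^{r-2}r(r-1)}{r-2}\Big)\frac{\|u-q\|^2}{\alpha^2}.$$

*Step 3. Failures at $p=2$.*

A point making $N$ excursions of height $\alpha$ has $2N$ increments of size $\alpha$. With a small tolerance in Lemma 5, the iterates therefore satisfy $V_r>N^{1/r}\alpha$ at that point.

Lemma 7(1) then gives $\|V_r\|_2\ge N^{1/r}$ with $\|u\|^2\le32$, for every $N$. So the strong inequality fails for every finite $r$. The weak inequality fails for $r=2$ by Theorem 2(2) with $\psi(t)=t^2$.

*Step 4. Failure of the weak inequality for $p>r$ and for $p<2$.*

Let one point of mass $1$ move from $0$ to $1$ in strokes of length $2\delta$, where $\delta=2^{-k}$ and $k\ge1$. All depths are zero, and the total work is $1/2$. Apply Lemma 6 with $L=\delta$ and $\varepsilon=2^{-p}$, and then Lemma 5. With $M=1/(4N\delta^2)$ we obtain
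$$\|u\|_p^p\le2+M\delta^p,\qquad\sup_\alpha\alpha^p\mu\{V_r>\alpha\}\ge N^{p/r}M\delta^p.$$
If $p>r$, take $\delta=1/2$. If $p<2$, take $\delta$ so small that $M\delta^p\ge1$. In both cases the ratio of the supremum to $\|u\|_p^p$ is unbounded as $N\to\infty$. □

**Remark 1.** In the Halpern case, $\|u-q\|^2$ in (6) cannot be replaced by $\kappa\|u-q\|^2$ with $\kappa<1$. Let $(b_t)_{t\le1}$ be Brownian motion, $u=b_1$ and $q=0$. Apply Lemma 4 to the conditional expectations at finitely many decreasing times, let the tolerances tend to zero, and refine the times. The improved bound would give $\delta\,\mathbb E\operatorname{TV}_\delta(b)\le\kappa$. But $\delta\operatorname{TV}_\delta(b)\to1$ almost surely as $\delta\to0$ [19], which contradicts Fatou's lemma.

**Remark 2.** With $\psi(t)=e^{-1/t}$, Theorem 2(3) gives one order preserving nonexpansive mapping and one anchor for which $V_r=\infty$ a.e. for every finite $r$. For linear mappings of this kind, with $\lambda_n=1/n$, one has $V_r\in L^2$ for all $r>2$ [7].

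**Remark 3.** Assumption (b) holds when $F$ is multiplication by a bounded function that is at least $\xi>0$, and $f(x)(\omega)=\phi(\omega,x(\omega))$ with $\phi(\omega,\cdot)$ $k$-Lipschitz and $f(0)\in H$. One takes $0<\eta<\xi/k$, $\gamma=\xi-\eta k$ and $\lambda_1\le1/(\|F\|+\eta k)$.

**Remark 4.** The implicit and midpoint steps of [1], with a fixed $\beta\in(0,1)$, define $v=v(x)$ by
$$v=\beta x+(1-\beta)Tv\qquad\text{or}\qquad v=\beta x+(1-\beta)T\big(\tfrac{x+v}2\big).$$
Each Picard approximation of $v$, started at $x$, is nonexpansive in $x$ for both norms. Also, $v(x)=x$ exactly when $Tx=x$. So these mappings inherit (a) from $T$, and the upper bounds apply to them.

## 3. Applications

We return to the capillarity systems of [1], under the following assumptions.

1. $\Omega\subset\mathbb R^d$ is an arbitrary open set.
2. $1<p_i<\infty$, $1\le q_i,r_i<\infty$ and $\kappa_i\ge0$.
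3. $b_i(\omega,t)$ is measurable in $\omega$, and nondecreasing and $(1/\theta_i)$-Lipschitz in $t$, with $b_i(\cdot,0)\in L^2(\Omega)$.

The system, with natural boundary conditions, is
$$-\operatorname{div}\Big[\Big(1+\frac{|\nabla v|^{p_i}}{\sqrt{1+|\nabla v|^{2p_i}}}\Big)|\nabla v|^{p_i-2}\nabla v\Big]+\kappa_i\big(|v|^{q_i-2}v+|v|^{r_i-2}v\big)+b_i(\cdot,v)=0,\quad i\in\mathbb N.\tag{17}$$
The case $b_i(\cdot,v)=v-f_i$ is the one in [1]. Here $b_i$ need not be strictly increasing.

We interpret (17) as (1) with $B_iv=b_i(\cdot,v)$ and $A_i=\partial\mathcal J_i$, where
$$\mathcal J_i(v)=\int_\Omega\Big[\frac{|\nabla v|^{p_i}+\sqrt{1+|\nabla v|^{2p_i}}-1}{p_i}+\kappa_i\Big(\frac{|v|^{q_i}}{q_i}+\frac{|v|^{r_i}}{r_i}\Big)\Big]d\omega$$
if $\nabla v\in L^{p_i}$, and $\mathcal J_i(v)=\infty$ otherwise. This functional is proper and convex on $L^2(\Omega)$. It is lower semicontinuous by weak compactness of the gradients in $L^{p_i}$ and Fatou's lemma.

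**Lemma 8.** *If (17) has a common solution, then the mapping (2) satisfies (a).*

**Proof.** By Lemma 1, only the $L^\infty$ estimate is needed. For $s_i\le2\theta_i$, the function $t\mapsto t-s_ib_i(\omega,t)$ is $1$-Lipschitz, which settles the forward step.

For the resolvent we use the standard truncation argument (cf. [20]). Let $v$ and $w$ be the images of $x$ and $y$ under $(I+s_iA_i)^{-1}$, with $\|x-y\|_\infty\le c$. Put $\zeta=(v-w-c)_+$.

On $\{\zeta>0\}$, passing from $(v,w)$ to $(v-\zeta,w+\zeta)$ exchanges the gradients. It also replaces the two values by intermediate values with the same sum. Hence
$$\mathcal J_i(v-\zeta)+\mathcal J_i(w+\zeta)\le\mathcal J_i(v)+\mathcal J_i(w).$$
The subgradient inequalities then give
$$\|\zeta\|^2\le\langle(v-w)-(x-y),\zeta\rangle\le0.$$
Thus $v-w\le c$, and by symmetry $|v-w|\le c$. □

**Theorem 4.** *Suppose that (17) has a common solution. Let $T$ be given by (2), and let $\{x_n\}$ be given by (4) with $u\in L^2(\Omega)$ and $\lambda_n=n^{-a}$, $0<a\le1$. Let $q$ be the common solution nearest to $u$, which is the norm limit of $\{x_n\}$. Let $N_\delta(\omega)$ be the supremum of the number of nonoverlapping index intervals across which $x_n(\omega)$ changes by more than $\delta$. Then*
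$$\int_\Omega N_\delta\,d\omega\le\frac{4\|u-q\|^2}{\delta^2}\quad(\delta>0),\qquad\int_\Omega V_p^p\,d\omega\le\frac{4^{p-1}}{p-2}\|u-q\|_p^p\quad(2<p<\infty).$$
*Moreover, $\operatorname{Var}_\psi<\infty$ a.e. for every gauge with $\int_0^1\psi(t)t^{-3}dt<\infty$.*

**Proof.** Lemmas 1 and 2 identify the limit. Since $N_\delta\le(2/\delta)\operatorname{TV}_{\delta/2}$, the remaining assertions follow from Lemma 8 and Theorems 1–3. □

## 4. Conclusions

For mappings with a fixed point that are nonexpansive in $L^2$ and $L^\infty$, and step sizes satisfying (c), Halpern's iteration obeys the sharp bound (6). The admissible gauges are exactly those with $\int_0^1\psi(t)t^{-3}dt<\infty$, and for finite exponents the strong $r$-variation inequality holds exactly for $2<p\le r$. Order preservation, which suffices for linear contractions of $L^2$, admits no gauge in the nonlinear case. For consistent capillarity systems, the constants do not depend on the domain, the exponents or the number of equations.

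Varying inner step sizes, error terms and operators $F-\eta f$ that are not gradients have not been treated. The counterexamples are systems of projections, and no optimality is claimed within the narrower class (17).
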